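# NORMAL JACOBIANS ARE RIGID IN MINIMAX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The theory of the Edge of Stability (EoS) has recently been carried from minimization to minimax optimization by replacing symmetric Hessians with normal Jacobians. We determine exactly which games have a normal Jacobian everywhere. A smooth zero-sum game does so if and only if, up to rigid motions and an affine term, it is a direct sum of a separable game and games $h(r,s)$, where $h$ is harmonic and each of $r,s$ is either one coordinate or the norm of a block of coordinates. The classification extends to general-sum two-player games and needs no growth, convexity, or spectral assumption. It implies that the non-real eigenvalues either never move or take every non-real value. We then show that, in zero-sum games, the self-stabilizing force at a non-real eigenvalue is bounded by the rate at which normality is lost, up to a small error term for Extragradient. Finally, with three players normality does permit self-stabilization, but for any number of players the rotation rate obeys a maximum principle.

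## 1 INTRODUCTION

In minimization, the Jacobian of the gradient is symmetric, and this costs the objective nothing. Its top eigenvalue is free to rise to the stability threshold (Cohen et al., 2021) and to be pushed back by the resulting oscillation (Damian et al., 2023). Anonymous (2027) observe the same behavior in zero-sum games, where the dominant eigenvalue can be complex. Their analysis replaces symmetry with normality. They assume it everywhere to pass from eigenvalues to nonexpansiveness (their Proposition A.2), and in a neighborhood to find the sign of the self-stabilization coefficient (Proposition 5.1). To track the dynamics, they assume it along a trajectory and approximately to first order around it (Theorem 6.5).

Unlike symmetry, however, normality is a nonlinear system of differential equations for the payoff. Earlier work treats it one matrix at a time. It makes the scaled relative graph a function of the spectrum (Huang et al., 2026), and it removes the eigenvector condition number from spectral convergence bounds for quadratic games (Kim et al., 2024). We know of no description of the nonlinear solutions. We therefore ask:

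*Which games have a normal Jacobian, and can their complex eigenvalues sharpen and self-stabilize?*

We answer the first part completely for two players. The familiar solutions are potential games, certain quadratic games, and harmonic payoffs on the plane. These are not all. The payoffs

$$y\|x\|^2-\tfrac13y^3\quad(y\in\mathbb R),\qquad\qquad \|x\|^4-6\|x\|^2\|y\|^2+\|y\|^4 \tag{1}$$

have normal Jacobians for blocks of any dimension. They arise by rotating a planar harmonic function about one or both axes. Rotation about one axis is classical in quaternionic analysis (Fueter, 1935; Gentili & Struppa, 2007): for $x\in\mathbb R^3$, the saddle gradient of the first payoff is quaternion squaring. Our main theorem says that such rotations produce every remaining solution.

Our contributions are the following.

- **Classification.** In Section 3, we list all smooth two-player games whose Jacobian is everywhere normal. If such a game is Lipschitz or monotone, its non-real eigenvalues are constant.
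- **Self-Stabilization Requires Non-Normality.** In Section 4, we bound the restoring force at a non-real eigenvalue by the derivative of the commutator of the Jacobian with its transpose. For simultaneous gradient play and for Extragradient (EG) on a regular zero-sum game, the hypotheses of the existing tracking theorem can therefore hold only at real eigenvalues.
- **More Than Two Players.** In Section 5, we give a normal three-player game that does self-stabilize, and we prove a maximum principle for all vector fields with normal Jacobian.

### 1.1 Notations

For $v,w\in\mathbb C^d$, we write $v\cdot w=v^\top w$, without conjugation. Derivatives are extended complex-multilinearly. Norms and orthogonality are Hermitian, and matrices and tensors carry operator norms. Smooth means $C^\infty$. For a vector field $T$, set

$$\mathcal C_T:=DT^\top DT-DT\,DT^\top,\qquad W_T:=\tfrac12(DT-DT^\top).$$

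Thus $DT$ is normal where $\mathcal C_T=0$. There, $DTv=\lambda v$ implies $DT^\top v=\bar\lambda v$ and $W_Tv=i(\operatorname{Im}\lambda)v$.

## 2 PRELIMINARIES

**Two-Player Games** The players control $x\in\mathbb R^n$ and $y\in\mathbb R^m$ and have smooth losses $\ell_1,\ell_2$. Write $z=(x,y)\in\mathbb R^d$, $F=(\nabla_x\ell_1,\nabla_y\ell_2)$, and $J=\operatorname{diag}(I_n,-I_m)$. The matrix $W_F$ is the rotational part of the game (Balduzzi et al., 2018). Its diagonal blocks vanish, so

$$JW_F=-W_FJ. \tag{2}$$

The game is *potential* if $F=\nabla\psi$, *linear* if $F(z)=Lz$, and *zero-sum* if $F=J\nabla f$ for a payoff $f$. A *direct sum* of games is obtained by playing them side by side on disjoint blocks of coordinates. A player may have no coordinates in a summand.

**Sharpening and Self-Stabilization** We use the definitions of Anonymous (2027). A method has the form $z_{t+1}=z_t-\eta T(z_t)$. Simultaneous gradient play has $T=F$, and EG has $T(z)=F(z-\eta F(z))$. Let $\Lambda$ be a simple non-real eigenvalue of $DT$, with eigenvector $u$ normalized by $\|u\|^2=2$. Define

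$$\phi:=\frac{|1-\eta\Lambda|^2-1}{2\eta},\qquad \alpha:=-\nabla\phi\cdot T,\qquad \beta:=\nabla\phi\cdot D^2T[u,\bar u].$$

The stability boundary is $\phi=0$. At boundary points with $\bar u\cdot T=0$, progressive sharpening means $\alpha>0$ and self-stabilization means $\beta>0$. The vector $-D^2T[u,\bar u]$ gives the mean drift caused by an oscillation along $u$.

## 3 CLASSIFYING TWO-PLAYER GAMES WITH NORMAL JACOBIANS

### 3.1 Axial Games Have Normal Jacobians

For $x\in\mathbb R^n$, let $[x]:=x$ if $n=1$ and $[x]:=\|x\|$ if $n\ge2$.

**Definition 3.1.** An *axial game* is a zero-sum game with payoff $h([x],[y])$, where $h$ is harmonic on $\mathbb R^2$ and is even in each argument whose block has dimension at least two.

The Taylor series of $h$ converges everywhere, so evenness makes the payoff smooth. Let $a\in\mathbb R^n$ and $a'\in\mathbb R^m$ be unit vectors, taken equal to $1$ in a one-dimensional block. For all real $r,s$,

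$$F(ra,sa')=\big(h_r(r,s)\,a,\ -h_s(r,s)\,a'\big). \tag{3}$$

When $rs\ne0$, the Jacobian splits orthogonally over $\operatorname{span}(a,a')$, $a^\perp\subset\mathbb R^n$, and $a'^\perp\subset\mathbb R^m$ as

$$DF=\begin{pmatrix}h_{rr}&h_{rs}\\-h_{rs}&h_{rr}\end{pmatrix}\oplus\frac{h_r}{r}I\oplus\Big(-\frac{h_s}{s}\Big)I. \tag{4}$$

Each block is normal, so $DF$ is normal everywhere by continuity. The payoffs in equation 1 are axial.

### 3.2 Axial Games Complete the List

**Theorem 3.2.** *A smooth two-player game on $\mathbb R^n\times\mathbb R^m$ has $DF$ normal everywhere if and only if, after a rigid motion of each player's space and the addition of a constant vector to $F$, it is a direct sum of*

1. *a potential game,*
2. *a linear game whose matrix is normal and has no real eigenvalue, and*
3. *finitely many axial games.*

*Any of the summands may be absent.*

In particular, all nonlinear rotation in such a game is zero-sum, even if the game itself is not.

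**Corollary 3.3.** *A smooth payoff $f$ on $\mathbb R^n\times\mathbb R^m$ has an everywhere normal saddle-gradient Jacobian if and only if, after a rigid motion of each player's space, there are blocks $x=(x_0,\dots,x_k)$ and $y=(y_0,\dots,y_k)$ such that*

$$f(x,y)=p(x_0)-q(y_0)+\sum_{j=1}^k h_j([x_j],[y_j])+\text{an affine function},$$

*where $p,q$ are smooth and each term of the sum is axial.*

**Corollary 3.4.** *Suppose that a smooth two-player game has $DF$ normal everywhere, and that some non-real number is not an eigenvalue of $DF(z)$ for any $z$. Then $F$ is the direct sum of a gradient field and an affine field, so its non-real eigenvalues are constant.*

Corollary 3.4 covers Lipschitz games, convex-concave games, and games whose spectrum stays in a bounded stability region. Under global normality, none of them can sharpen away from the real axis.

The proofs are in Appendix A. We first show that the non-real eigenspaces are tangent to affine subspaces, on which $F$ splits into holomorphic functions of one variable. We then continue this structure through the points where eigenvalues become real. Finally, the real eigenspaces are tangent to submanifolds whose focal points must lie on the zero sets of harmonic functions. This forces those submanifolds to be products of spheres and a flat factor.

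The last step uses the whole space. On a small open set, equation 4 generalizes to $h(r(x),s(y))$ for any smooth $r,s$ with $\|\nabla r\|=\|\nabla s\|=1$, so there are more local solutions than global ones.

## 4 SELF-STABILIZATION AWAY FROM THE REAL AXIS REQUIRES NON-NORMALITY

### 4.1 The Commutator Bounds the Restoring Force

The next two results assume normality at one point only.

**Proposition 4.1.** *Let $T=F$ be zero-sum. Suppose $DF(z)$ is normal and $\Lambda$ is a simple non-real eigenvalue. Then, at $z$,*

$$\|D^2F[u,\bar u]\|\le\frac{\|D\mathcal C_F\|}{2|\operatorname{Im}\Lambda|}.$$

*If $D\mathcal C_F(z)=0$, then $\beta=0$. If in addition $\bar u\cdot F(z)=0$, then $\alpha=0$.*

**Theorem 4.2.** *Let $T$ be the EG operator of a zero-sum game. Suppose $DT(z)$ is normal and $\Lambda$ is a simple non-real eigenvalue at distance at least $\Delta/\eta$ from all other eigenvalues, including $\bar\Lambda$. Suppose also that, for some $\rho>0$,*

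$$\|DF\|\le C_0/\eta,\qquad\|D^2F\|\le C_0\rho,\qquad\|D^3F\|\le C_0\eta\rho^2$$

*on the segment from $z$ to $z-\eta F(z)$. Then, for a constant $C$ depending only on $\Delta$ and $C_0$,*

$$\|D^2T(z)[u,\bar u]\|\le C\big(\eta\|D\mathcal C_T(z)\|+\eta^2\rho^2\|F(z)\|\big).$$

See Appendix B for the proofs. In particular, if $DT$ is normal near a stationary point of the game, then EG has $\beta=0$ there.

### 4.2 Consequences for the Theory of Minimax EoS

Theorem 6.5 of Anonymous (2027) has a small parameter $\epsilon$ and a bound $\rho_2$ on $\|D^2T\|$. It assumes normality and the spectral gap above along a reference trajectory. Its Assumption 6.4(1) requires $\|D\mathcal C_T\|=O(\epsilon\rho_2/\eta)$, while its Assumption 6.3(3) implies $\|D^2T[u,\bar u]\|=\Omega(\rho_2)$.

For $T=F$ and non-real $\Lambda$, Proposition 4.1 gives $\|D^2T[u,\bar u]\|=O(\epsilon\rho_2)$. The two assumptions are therefore incompatible for small $\epsilon$. Theorem 4.2 gives the same conclusion for EG, provided $F$ satisfies its derivative bounds with $\rho=\rho_2$ and $\eta^2\rho_2\|F\|=O(\epsilon)$. Their analysis already places $T$ within these scales.

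For Optimistic Gradient Descent Ascent (OGDA), the obstruction is simpler. Normality of its update on the doubled space puts every eigenvalue of $DF$ at the previous iterate outside the OGDA stability region (Appendix B.3).

These results contradict neither that theorem nor the experiments. They show that, in this regime, a self-stabilizing force at a complex eigenvalue comes with a first-order departure from normality of comparable size.

## 5 WHAT SURVIVES WITH MORE THAN TWO PLAYERS?

Every smooth field on $\mathbb R^d$ is a game among $d$ scalar players. On $\mathbb R^3$, consider

$$T(z)=(a+z_3)z-\tfrac12\|z\|^2e_3+b\,e_3\times z+e_3,$$

where $b>0$, $\eta a<1$, and $|1-\eta(a+ib)|=1$. This is a classical conformal Killing field. Its Jacobian is $(a+z_3)I$ plus a skew-symmetric matrix, hence normal, and

$$\Lambda(z)=a+z_3+i\sqrt{b^2+z_1^2+z_2^2}.$$

At the origin we have $u=(1,-i,0)$, $T=e_3$, $\nabla\phi=(\eta a-1)e_3$, and $D^2T[u,\bar u]=-2e_3$. Therefore

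$$\bar u\cdot T=0,\qquad\alpha=1-\eta a>0,\qquad\beta=2(1-\eta a)>0.$$

Normality alone thus allows both sharpening and self-stabilization. It still constrains the rotation rate $\|W_T\|$, which is the largest imaginary part of an eigenvalue.

**Theorem 5.1.** *Let $\mathcal D\subset\mathbb R^d$ be bounded and open. If $T$ is smooth near $\overline{\mathcal D}$ and $DT$ is normal on $\mathcal D$, then*

$$\max_{\overline{\mathcal D}}\|W_T\|=\max_{\partial\mathcal D}\|W_T\|.$$

*In particular, if $DT$ is normal on $\mathbb R^d$ and $W_T\to0$ at infinity, then $T$ is a gradient field.*

See Appendix C for the proof.

## 6 CONCLUSION

Two-player games with everywhere normal Jacobians are direct sums of potential, linear, and axial games. Under standard global assumptions their complex eigenvalues cannot move. In zero-sum games, even first-order normality removes the force that would hold a complex eigenvalue at the edge of stability.

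**Limitation and Future Work** The classification assumes $C^\infty$ losses on the whole space, and we have not determined the least smoothness it needs. We do not classify games with three or more players. In particular, we leave open whether every smooth Lipschitz field with normal Jacobian has constant $W_T$.

## A PROOFS AND MISSING DETAILS IN SECTION 3

Besides textbook facts, we use two published results.

- **Král (1983).** A $C^1$ function on an open subset of Euclidean space that is harmonic off its zero set is harmonic.
- **Segre (1938)**; see Cecil & Ryan (2015, Chapter 3). A connected hypersurface of $\mathbb R^d$ with constant principal curvatures is an open subset of a hyperplane or of a round cylinder $\{z:\|\operatorname{proj}_X(z-z^\circ)\|=R\}$, where $X$ is a subspace with $2\le\dim X\le d$.

### A.1 Differentiating Normality

In this subsection $T$ is any smooth field, $A=DT$, and $B=D^2T$. The idea of differentiating the commutator comes from Lemma C.1 of Anonymous (2027).

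**Lemma A.1.** *Suppose $A(z)$ is normal, $Av=\lambda v$, and $Aw=\mu w$. For every $e\in\mathbb C^d$,*

$$v\cdot D\mathcal C_T[e]\,w=(\mu-\bar\lambda)\,B[e,v]\cdot w+(\lambda-\bar\mu)\,B[e,w]\cdot v. \tag{5}$$

*Proof.* Differentiate $v\cdot\mathcal C_Tw=Av\cdot Aw-A^\top v\cdot A^\top w$ with $v,w$ fixed. Then use $A^\top v=\bar\lambda v$ and $A^\top w=\bar\mu w$. □

Let $E^+$, $E^0$, and $E^-$ be the sums of the eigenspaces of $A$ whose eigenvalues have positive, zero, and negative imaginary part. The next proof adapts the classical cyclic argument showing that a local isometry is affine.

**Lemma A.2.** *If $A$ is normal near $z$, then $B[E^+,E^+]\subset E^+$ at $z$.*

*Proof.* Take eigenvectors $v_1,v_2,v_3$ with eigenvalues $\lambda_j=a_j+ib_j$, where $b_1,b_2>0$ and $b_3\ge0$. With indices modulo $3$, set

$$c_j=B[v_{j+1},v_{j+2}]\cdot v_j,\qquad p_j=\lambda_j-\bar\lambda_{j+1}.$$

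Equation 5 gives $p_jc_j=\bar p_jc_{j+1}$. Going around the cycle yields $\operatorname{Im}(p_1p_2p_3)\,c_3=0$. Direct expansion gives

$$\operatorname{Im}(p_1p_2p_3)=-\sum_jb_j(a_{j+1}-a_{j+2})^2-\prod_j(b_j+b_{j+1})<0,$$

so $c_3=0$. Thus $B[v_1,v_2]$ annihilates $E^+\oplus E^0$ under the bilinear product. The annihilator of that space is $E^+$. □

### A.2 The Non-Real Eigenspaces Are Tangent to Affine Subspaces

For the rest of Appendix A, $T=F$ is a two-player game with everywhere normal Jacobian, and $W=W_F$. Let $2k$ be the largest rank of $W$. If $k=0$, the game is potential, so assume $k\ge1$.

On the open set $\Omega=\{\operatorname{rank}W=2k\}$, define $U=\operatorname{range}W$ and $V=\ker W=U^\perp$. Let $P$ be the orthogonal projector onto $U$. These objects and $E^\pm$ are smooth on $\Omega$, and $U\otimes\mathbb C=E^+\oplus E^-$. Since $E^\pm$ are the positive and negative spectral subspaces of $-iW$, equation 2 gives

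$$JE^-=E^+,\qquad JP=PJ. \tag{6}$$

For $z\in\Omega$ and $\nu\in U(z)$, set $G_z(\nu):=F(z+\nu)-F(z)$.

**Lemma A.3.** *Let $z\in\Omega$. Then $U(z+\nu)=U(z)$ for small $\nu\in U(z)$. Moreover, $U(z)$ is an orthogonal sum of planes $U_1,\dots,U_k$, each isometrically identified with $\mathbb C$, such that*

$$G_z(\nu_1,\dots,\nu_k)=(\varphi_1(\nu_1),\dots,\varphi_k(\nu_k))\in U(z) \tag{7}$$

*near $0$, with each $\varphi_j$ holomorphic.*

*Proof.* Call a subbundle *stationary in direction $e$* if the $e$-derivative of each of its sections lies in it at the point considered.

Let the columns of $Y$ be a local frame of $E^+$, so that $AY=YH$ for a $k\times k$ matrix function $H$. Differentiate in a direction $e\in E^+$ and reduce modulo $E^+$. By Lemma A.2, the class $X$ of $\partial_eY$ satisfies $AX=XH$. The spectrum of $A$ on $\mathbb C^d/E^+$ is disjoint from that of $H$, so $X=0$.

Hence $E^+$ is stationary in directions from $E^+$. By conjugation, $E^-$ is stationary in directions from $E^-$. Since $J$ is constant, equation 6 shows that $E^+$ is stationary in those directions too. It is therefore constant along every curve tangent to $U$.

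For small $\nu\in U(z)$, the integral curve of $P(\cdot)\nu$ starting at $z$ is thus $t\mapsto z+t\nu$. So $E^+$ and $U$ are constant on $z+U(z)$ near $z$.

Give $U(z)$ the orthogonal complex structure that acts as $\pm i$ on $E^\pm$. The derivative of $G_z$ preserves $U(z)$ and commutes with this structure. Thus $G_z$ is holomorphic near $0$, and its complex Jacobian $\mathcal A(\nu)$ is normal.

The commutator $[\mathcal A(\nu),\mathcal A(\nu')^*]$ is holomorphic in $\nu$, antiholomorphic in $\nu'$, and zero when $\nu=\nu'$. It therefore vanishes identically. A normal matrix is a polynomial in its adjoint, so the matrices $\mathcal A(\nu)$ commute and have a common unitary eigenbasis. In that basis, equation 7 holds. □

Write $b_j=\operatorname{Im}\varphi_j'$. On $U_j$, the matrix $W(z+\nu)$ acts as multiplication by $ib_j(\nu_j)$, and $b_j(0)>0$.

**Lemma A.4.** *The functions $\varphi_j$ extend to entire functions, and equation 7 holds on all of $U(z)$.*

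*Proof.* Regard $W$ as a two-form and set $\omega=W^{\wedge k}/k!$, which is smooth on $\mathbb R^d$. Then $\Omega=\{\omega\ne0\}$, and on $\Omega$ the form $\omega$ is a multiple of the volume form of $U$. Fix a unit volume form $\omega_0$ of $U(z)$. On $U(z)$, define

$$\chi(\nu)=\langle\omega(z+\nu),\omega_0\rangle,\qquad \mathcal O=\{\nu: z+\nu\in\Omega,\ U(z+\nu)=U(z)\}.$$

Apply Lemma A.3 at the points of $z+\mathcal O$. It shows that $\mathcal O$ is open and that $G_z$ is harmonic on $\mathcal O$. It also shows that $\chi$ is harmonic on $\mathcal O$, being locally a product of harmonic functions of orthogonal variables.

By continuity of $U$, the set $\mathcal O$ is relatively closed in $\{\chi\ne0\}$. Hence it is a union of components of that set, and $\chi=0$ on $\partial\mathcal O$.

*Crossing a simple zero.* Suppose $\nu^\circ\in\partial\mathcal O$ and $\nabla\chi(\nu^\circ)\ne0$. Near $\nu^\circ$, the set $\{\chi\ne0\}$ has two connected sides, at least one of which lies in $\mathcal O$. We show that both do.

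Choose $e=\pm\nabla\chi(\nu^\circ)$ so that $\nu^\circ+te\in\mathcal O$ for small $t<0$, and put $z_t=z+\nu^\circ+te$. For small $t>0$,

$$\|\omega(z_t)\|\ge|\chi(\nu^\circ+te)|\ge ct.$$

The projector $P$ is a smooth function of $\omega/\|\omega\|$, which ranges in the compact oriented Grassmannian. Hence $\|DP(z_t)\|\le C/t$.

The smooth function $t\mapsto\omega(z_t)-\chi(\nu^\circ+te)\omega_0$ vanishes for $t\le0$, so it vanishes to infinite order at $0$. Consequently,

$$\delta(t):=\|P(z_t)-P(z)\|=O(t^K)\quad\text{for every }K.$$

Lemma A.3 gives $DP(z_t)[P(z_t)e]=0$. Since $e=P(z)e$, it follows that

$$\frac{d}{dt}P(z_t)=DP(z_t)\big[(P(z)-P(z_t))e\big].$$

Grönwall's inequality yields $\delta(t)\le(t/s)^{C'}\delta(s)$ for $0<s<t$. Letting $s\downarrow0$ gives $\delta(t)=0$, so both sides lie in $\mathcal O$.

*Removing the other zeros.* Let $\tilde\chi=\chi\mathbf 1_{\mathcal O}$. It equals $\chi$ near each point of $\partial\mathcal O$ where $\nabla\chi\ne0$. At the other points of $\partial\mathcal O$, it is differentiable with zero gradient, because $|\tilde\chi|\le|\chi|$. Thus $\tilde\chi$ is differentiable everywhere and $\|\nabla\tilde\chi\|\le\|\nabla\chi\|$. Its gradient is therefore continuous at those points as well.

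By Král's theorem, $\tilde\chi$ is harmonic on $U(z)$. Since $\tilde\chi(0)\ne0$, the set $\mathcal O=\{\tilde\chi\ne0\}$ is dense. The smooth map $G_z$ is then harmonic everywhere, hence real analytic. Equation 7 and the Cauchy–Riemann equations extend by analytic continuation. □

Lemma A.4 has three consequences for $z\in\Omega$ and $\nu\in U(z)$.

- **(a)** $A(z+\nu)$ preserves $U(z)$. By normality, it also preserves $V(z)$.
- **(b)** If $\prod_jb_j(\nu_j)\ne0$, then $z+\nu\in\Omega$ and $U(z+\nu)=U(z)$.
- **(c)** If $b_j$ is nonconstant, then $U_j$ is spanned by one vector from each player's space.

For (c), choose $\nu\in U_j$ such that $b_j(\nu)^2$ differs from $0$ and from $b_l(0)^2$ for all $l\ne j$. Then $U_j$ is an eigenspace of $W(z+\nu)^2$, which commutes with $J$. So $U_j$ contains a nonzero vector of one player, and $W(z+\nu)$ maps it to a nonzero vector of the other.

### A.3 The Real Eigenspaces Are Tangent to Products of Spheres

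The two-form $W$ is a constant multiple of $d(F\cdot dz)$. It is closed, so its kernel $V$ is integrable on $\Omega$. Fix a maximal connected leaf $\mathcal L$, which is a point if $V=0$. Its normal spaces are the spaces $U$.

For a normal vector $\nu$, let $\Sigma_\nu w=-DP[w]\nu$ be the shape operator on $V$. A normal field along a curve $c$ in $\mathcal L$ is *parallel* if $\nu'\in V$, and then $\nu'=-\Sigma_\nu c'$. We use principal normals and focal hyperplanes as in the theory of isoparametric submanifolds (Terng, 1985).

**Lemma A.5.** *Parallel transport along $\mathcal L$ intertwines the maps $G_z$. For $z\in\mathcal L$, $\nu\in U(z)$, and $w\in V(z)$,*

$$A(z+\nu)(I-\Sigma_\nu)w=A(z)w-\Sigma_{G_z(\nu)}w. \tag{8}$$

*The leaf is complete and has flat normal connection. Moreover, $I-\Sigma_\nu$ is invertible whenever $\prod_jb_j(\nu_j)\ne0$.*

*Proof.* Let $\nu(t)$ be parallel along $c(t)$. The normal field $G_c(\nu)$ has derivative $A(c+\nu)(I-\Sigma_\nu)c'-A(c)c'$, which lies in $V$ by (a). This field is therefore parallel, which proves the first claim and equation 8.

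In particular, $\|\omega\|=\prod_jb_j(0)$ is constant on $\mathcal L$. A curve of finite length in $\mathcal L$ thus converges to a point of $\Omega$, and a foliation chart there places the limit in $\mathcal L$. So $\mathcal L$ is complete.

Next let $c$ be a short loop at $z$, and let $\nu$ be small and parallel. By (b), the curve $c+\nu$ is tangent to $V$. It stays in one local leaf, which meets $z+U(z)$ only once near $z$. Hence $\nu$ returns to its initial value, and the normal connection is flat.

Finally, suppose $\prod_jb_j(\nu_j)\ne0$ and $\Sigma_\nu w=w$. Take $c'(0)=w$ and transport $\nu$ in parallel. By (b), $P(c+\nu)=P(c)$. The curve $c+\nu$ has zero velocity at $t=0$, so $DP(z)[w]=0$. Hence $w=\Sigma_\nu w=0$. □

**Lemma A.6.** *After a translation, there is an orthogonal decomposition $\mathbb R^d=V_0\oplus U'\oplus X_1\oplus\dots\oplus X_q$ such that*

$$\mathcal L=V_0\times\{0\}\times\mathbb S_1\times\dots\times\mathbb S_q.$$

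*Here $\dim X_l\ge2$, and $\mathbb S_l$ is a sphere of radius $R_l>0$ about $0$ in $X_l$. Each $X_l$ lies in one player's space. For $z\in\mathcal L$, the component $z^{(l)}\in X_l$ lies in a plane $U_j$ with $b_j$ nonconstant.*

*Proof.* By flatness and the Ricci equation, the symmetric operators $\Sigma_\nu$ commute. Thus $V=\bigoplus_\kappa V_\kappa$ for distinct vectors $\kappa\in U$, the principal normals, with $\Sigma_\nu=(\kappa\cdot\nu)I$ on $V_\kappa$.

*Each nonzero $\kappa$ lies in one plane.* By Lemma A.5, $\prod_jb_j(\nu_j)$ vanishes on the hyperplane $\kappa\cdot\nu=1$. By analyticity, one factor $b_j$ vanishes on all of it. Since $b_j(0)>0$, the hyperplane has no point with $\nu_j=0$. Hence $\kappa\in U_j$, and $b_j$ vanishes on the line $\kappa\cdot\nu_j=1$. In particular, $b_j$ is nonconstant.

*The principal normals are parallel.* There are only countably many such lines. Indeed, each is determined by its intersections with the two coordinate axes of $U_j$, on which $b_j$ has isolated zeros.

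In a local parallel frame, the functions $b_j$ do not depend on $z$. The polynomial

$$\det(I-\Sigma_\nu)=\prod_\kappa(1-\kappa\cdot\nu)^{\dim V_\kappa}$$

therefore takes countably many values as $z$ varies. It is continuous in $z$, so it is locally constant. Thus the $\kappa$ are parallel fields with constant multiplicities.

*Each nonzero $\kappa$ belongs to one player.* Equation 6 gives $\Sigma_{J\nu}=J\Sigma_\nu$. Taking $\nu=\kappa$ and $w\in V_\kappa$ yields $(J\kappa\cdot\kappa)w=\|\kappa\|^2Jw$. Hence $Jw=\pm w$ and $J\kappa=\pm\kappa$, with the same sign. By (c), any two nonzero principal normals are therefore proportional or orthogonal.

*Each nonzero $\kappa$ gives a sphere.* Put $a=\kappa/\|\kappa\|$. Consider the points $z'+\nu$, where $z'$ is near $z$ in $\mathcal L$ and $\nu\in U(z')$ is small and orthogonal to $a$. They form a hypersurface with unit normal $a$.

Its principal curvature is $0$ in the $\nu$ directions. On $V_{\kappa'}$ it is

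$$\frac{\kappa'\cdot a}{1-\kappa'\cdot\nu}=\kappa'\cdot a,$$

because either $\kappa'\cdot a=0$ or $\kappa'\cdot\nu=0$. These curvatures are constant and not all zero. By Segre's theorem, the hypersurface is part of a round cylinder.

It follows that no other nonzero principal normal is proportional to $\kappa$. The cylinder has subspace $X=\mathbb R\kappa\oplus V_\kappa$ and radius $1/\|\kappa\|$.

*Assembling the factors.* The collection of these cylinders is locally constant on $\mathcal L$, hence constant. Their subspaces $X_1,\dots,X_q$ are mutually orthogonal. Normal vectors orthogonal to all $\kappa$ have zero shape operator, so parallel transport fixes them in $\mathbb R^d$. They form a fixed subspace $U'$. The remaining space $V_0$, corresponding to $\kappa=0$, is then fixed too.

After a translation, $\mathcal L$ lies in the stated product and has the same dimension. Since $\mathcal L$ is complete and the product is connected, they coincide. □

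### A.4 Proofs of the Theorem and Its Corollaries

*Proof of Theorem 3.2.* Sufficiency follows from equation 4. For necessity, we first determine $F$ on $\mathcal L$.

The principal normal of $\mathbb S_l$ is $\kappa_l=-z^{(l)}/R_l^2$. In equation 8, take $w$ tangent to $\mathbb S_l$ and any $\nu$ with $\kappa_l\cdot\nu=1$. The left side vanishes, so

$$A(z)w=\mu_lw,\qquad \mu_l=\kappa_l\cdot G_z(\nu)\quad\text{whenever }\kappa_l\cdot\nu=1. \tag{9}$$

By Lemma A.5, $\mu_l$ is constant on $\mathcal L$. The operator $A(z)$ is symmetric on $V$, so it also preserves $V_0$. Integrating along $\mathcal L$ gives

$$F(z)=c+\nabla\psi(z^{(0)})+\sum_l\mu_lz^{(l)},\qquad z\in\mathcal L, \tag{10}$$

where $c$ is a constant vector, $z^{(0)}$ is the component in $V_0$, and $\psi$ is a smooth function on $V_0$.

We next identify the blocks. Let $U_*$ be the sum of the planes with constant $b_j$. It lies in $U'$, and $G_z$ acts on it by a fixed normal linear map $L$ without real eigenvalues. Both $V_0$ and $U_*$ are $J$-invariant, by equation 6, (c), and Lemma A.6. Each therefore splits between the players.

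By (c), every other plane $U_j$ has an orthonormal basis $a\in\mathbb R^n$, $a'\in\mathbb R^m$. There are two cases for $a$.

- If $a$ is proportional to some $\kappa_l$, choose its sign so that $a=z^{(l)}/R_l$. Assign it the block $X_l$, and set $(R,\mu)=(R_l,\mu_l)$.
- Otherwise $a\in U'$. Assign it the block $\mathbb Ra$, and set $R=\mu=0$.

In both cases $a$ is a parallel field on $\mathcal L$. Define the block of $a'$ and the numbers $R',\mu'$ in the same way. These blocks, together with $V_0$ and $U_*$, decompose $\mathbb R^d$ orthogonally.

Every point of $\mathbb R^d$ has the form $z+\nu$ with $z\in\mathcal L$ and $\nu\in U(z)$. Its component in the $j$th pair of blocks is $(ra,sa')$, where $\nu_j=(r-R)a+(s-R')a'$. By equations 7 and 10, $F-c$ is the direct sum of $\nabla\psi$, $L$, and the fields

$$\Phi(r,s)\,a+\Psi(r,s)\,a':=\mu Ra+\mu'R'a'+\varphi_j(\nu_j).$$

By Lemma A.5, the functions $\Phi,\Psi$ do not depend on $z$. They satisfy $\Phi_r=\Psi_s$ and $\Phi_s=-\Psi_r$ on $\mathbb R^2$. Hence $(\Phi,\Psi)=(h_r,-h_s)$ for a harmonic function $h$.

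If the block of $a$ is $X_l$, then $r=0$ means $\kappa_l\cdot\nu=1$. Equation 9 gives $a\cdot\varphi_j(\nu_j)=-\mu R$ there, so $h_r(0,s)=0$. By reflection, $h$ is even in $r$. The same argument applies to $a'$ and $s$. Comparing with equation 3, this summand is an axial game. □

*Proof of Corollary 3.3.* Each summand of a zero-sum game is zero-sum. In the potential summand, $W=0$ gives $\nabla^2_{xy}f=0$, so its payoff is $p(x_0)-q(y_0)$.

The linear summand has payoff $\frac12x^\top H_1x+x^\top Ky-\frac12y^\top H_2y$, with $H_1,H_2$ symmetric and $K$ invertible. Normality means $H_1K=KH_2$, so $H_1$ commutes with $KK^\top$. Choose a common orthonormal eigenbasis $a_j$, with respective eigenvalues $t_j$ and $\sigma_j^2$, and set $a_j'=K^\top a_j/\sigma_j$. In these orthonormal bases the payoff is

$$\sum_j\Big(\tfrac{t_j}{2}(r_j^2-s_j^2)+\sigma_jr_js_j\Big),$$

a sum of planar axial games. The constant vector contributes the affine term. The converse follows from equation 4. □

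*Proof of Corollary 3.4.* In an axial summand, $h_{rr}-ih_{rs}$ is an entire function of $r+is$. By equations 3 and 4, all its values are eigenvalues of $DF$. Since $DF$ is real, this function omits both the given non-real number and its conjugate. By Picard's theorem it is constant, so the summand is affine. □

## B PROOFS AND MISSING DETAILS IN SECTION 4

Write $A=DF(z)$ and $B=D^2F(z)$. Since $F=J\nabla f$,

$$AJ=JA^\top,\qquad B[e,v]\cdot w=\nabla^3f[e,v,Jw]. \tag{11}$$

### B.1 Proof of Proposition 4.1

By normality and equation 11, $AJu=\bar\Lambda Ju$. Simplicity lets us choose the phase of $u$ so that $Ju=\bar u$. Set $N=B[u,\bar u]\in\mathbb R^d$. Equations 5 and 11 give

$$u\cdot D\mathcal C_F[e]\,u=4i(\operatorname{Im}\Lambda)\,B[e,u]\cdot u=4i(\operatorname{Im}\Lambda)\,e\cdot JN.$$

Maximizing over real unit vectors $e$ and using $\|u\|^2=2$ proves the bound.

If $D\mathcal C_F=0$, then $N=0$, so $\beta=0$. Also $B[e,u]\cdot u=0$ for all $e$. Equation 5 with $e=v=u$ now gives $B[u,u]\cdot w=0$ for every eigenvector $w$ with eigenvalue other than $\bar\Lambda$. Thus $B[u,u]\in\mathbb Cu$.

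The eigenvalue derivative is

$$e\cdot\nabla\Lambda=\tfrac12\bar u\cdot B[e,u]=\tfrac12e\cdot JB[u,u],$$

so $\nabla\Lambda\in\mathbb C\bar u$. Since $\nabla\phi=\operatorname{Re}((\eta\bar\Lambda-1)\nabla\Lambda)$, the condition $\bar u\cdot F=0$ implies $\alpha=0$. □

### B.2 Proof of Theorem 4.2

Replacing $F$ by $w\mapsto\eta^2\rho F(w/(\eta\rho))$ reduces the claim to $\eta=\rho=1$. Let $\tau=\|F(z)\|$. All implicit constants depend only on $\Delta$ and $C_0$. Since $\|D^2T\|=O(1)$, we may assume $\tau$ is small. The chain rule gives, for bounded $v,w$,

$$DT=A-A^2+O(\tau),\qquad D^2T[v,w]=B[(I-A)v,(I-A)w]-AB[v,w]+O(\tau). \tag{12}$$

Hence $[DT,A]=O(\tau)$ and $J\,DT\,J=DT^\top+O(\tau)$. The three vectors

$$(DT-\Lambda)Au,\qquad(DT^\top-\bar\Lambda)A^\top u,\qquad(DT^\top-\bar\Lambda)J\bar u$$

are therefore $O(\tau)$. By normality and the spectral gap, $Au$, $A^\top u$, and $J\bar u$ lie within $O(\tau)$ of $\mathbb Cu$. With $S=\frac12\bar u\cdot Au$ and a suitable phase for $u$, we obtain

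$$Au=Su,\qquad A^\top u=\bar Su,\qquad Ju=\bar u,\qquad\Lambda=S-S^2,$$

each up to $O(\tau)$.

Set $N=B[u,\bar u]$ and $g=\big((1-S)(I-A)-\bar SI\big)N$. For real unit $e$, equations 11 and 12 give

$$D^2T[e,u]\cdot u=e\cdot Jg+O(\tau).$$

Apply equation 5 to $T$ with $v=w=u$. Since $|\operatorname{Im}\Lambda|\ge\Delta/2$, it yields $\|g\|=O(\|D\mathcal C_T\|+\tau)$.

Because $A$ and $N$ are real,

$$\operatorname{Im}\big((1-\bar S)g\big)=\operatorname{Im}(S-S^2)\,N.$$

For small $\tau$, we have $|\operatorname{Im}(S-S^2)|\ge\Delta/4$, so $\|N\|=O(\|D\mathcal C_T\|+\tau)$. Finally, equation 12 gives $D^2T[u,\bar u]=(|1-S|^2I-A)N+O(\tau)$. □

### B.3 Normality of the OGDA Update

The OGDA update $(z,\tilde z)\mapsto(z-2\eta F(z)+\eta F(\tilde z),\,z)$ has Jacobian

$$Q=\begin{pmatrix}I-2\eta DF(z)&\eta DF(\tilde z)\\I&0\end{pmatrix}.$$

If $Q$ is normal for the Euclidean inner product, the lower right blocks of $Q^\top Q=QQ^\top$ show that $\eta DF(\tilde z)$ is orthogonal. Each of its eigenvalues $s$ then has $|s|=1$.

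The number $s/\eta$ lies in the OGDA stability region exactly when both roots of $\zeta^2-(1-2s)\zeta-s$ lie in the closed unit disk. Their product has modulus one, so both would have modulus one. The identity $\zeta_1+\zeta_2=\zeta_1\zeta_2\,\overline{(\zeta_1+\zeta_2)}$ would then read $1-2s=2-s$. This gives $s=-1$ and $\zeta_1+\zeta_2=3$, which is impossible.

## C PROOFS AND MISSING DETAILS IN SECTION 5

*Proof of Theorem 5.1.* Suppose the maximum over $\overline{\mathcal D}$ exceeds the boundary maximum. For small $\varepsilon>0$, the function $\|W_T(z)\|+\varepsilon\|z\|^2$ then has an interior maximizer $z_\varepsilon$. Moreover, $b:=\|W_T(z_\varepsilon)\|$ is bounded below by a positive constant independent of $\varepsilon$.

Let $\lambda$ be an eigenvalue of $DT(z_\varepsilon)$ with $\operatorname{Im}\lambda=b$, and let $E$ be its eigenspace. Choose a unit vector $u\in E$ such that the linear functional $w\mapsto z_\varepsilon\cdot w$ vanishes on $E\cap u^\perp$.

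Keep $u$ fixed and set $q(z)=\bar u\cdot DT(z)u$. Then $\operatorname{Im}q\le\|W_T\|$, with equality at $z_\varepsilon$. At that point, write $M=\nabla q$ and $N=D^2T[u,\bar u]\in\mathbb R^d$. The conditions for a maximum give

$$\operatorname{Im}M=-2\varepsilon z_\varepsilon,\qquad \operatorname{Im}\nabla^2q[u,\bar u]\le-2\varepsilon. \tag{13}$$

Differentiate the identity $DT\bar u\cdot DT\bar u=DT^\top\bar u\cdot DT^\top\bar u$ twice in the direction $u$. At $z_\varepsilon$ this gives

$$2ib\,\nabla^2q[u,\bar u]=N\cdot N-M\cdot M.$$

Taking real parts,

$$2b\operatorname{Im}\nabla^2q[u,\bar u]=\|M\|^2-\|N\|^2-2\|\operatorname{Im}M\|^2. \tag{14}$$

We claim that $|N\cdot w|\le|M\cdot w|$ for each $w$ in an orthonormal eigenbasis containing $u$. There are three cases.

- If $w$ has eigenvalue $\mu\ne\lambda$, equation 5 with $e=u$ and $v=\bar u$ gives $(\mu-\lambda)N\cdot w=\overline{(\mu-\lambda)}\,M\cdot w$. The two moduli are equal.
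- If $w\in E\cap u^\perp$, apply the first case to $\bar w$. Since $(\operatorname{Im}M)\cdot w=0$, we get $|N\cdot w|=|N\cdot\bar w|=|M\cdot\bar w|=|M\cdot w|$.
- If $w=u$, equation 5 with $e=\bar u$ and $v=w=u$ gives $N\cdot u=0$.

Thus $\|N\|\le\|M\|$. Equations 13 and 14 now imply $b\le2\varepsilon\|z_\varepsilon\|^2$, which is false for small $\varepsilon$.

For the last assertion, apply the maximum principle to larger and larger balls. It gives $W_T\equiv0$, so $T$ is a gradient field. □
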